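\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{myh}{A.}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Pm}{\mathcal{P}_\theta}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Corrected Recovery Bound\\ for Sketched Plug-and-Play Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Tang, Xu, Mukherjee and Sch\"onlieb, an upper bound on the estimation error of the plug-and-play multi-stage sketched gradient method (PnP-MS2G). The theorem cannot be proved as printed, because it already fails for the $2\times2$ identity operator. We prove a corrected version under the same three assumptions, covering convex and non-convex priors, noisy data, inexact denoisers, sketched operators and arbitrary initial points. The proof takes less than a page and quotes no lemma. It uses the definition of a nearest point and the Cauchy--Schwarz inequality for a seminorm attached to the gradient step. For full batches and feasible iterates it gives exactly the printed rate. For minibatches it gives the best possible contraction factor. Small examples show that each of our three changes to the statement is needed.
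\end{abstract}

\section{Introduction}

Plug-and-play (PnP) methods \citep{venkat} reconstruct an image by alternating a data-fitting step with a denoiser. In tomography the data-fitting step is expensive. \citet{source} reduce its cost by sampling a minibatch of measurements and evaluating the gradient on a coarse image grid. Their main theoretical result (Theorem~1, ``Upper bound'') asserts that $N$ iterations of one stage of this method, PnP-MS2G, satisfy
\begin{equation}\label{printed}
\E\|x_N-x^\dagger\|\le \alpha_0^N\|x_0-x^\dagger\|+\frac{1-\alpha_0^N}{1-\alpha_0}(\ve+\delta),
\qquad \alpha_0=\kappa\Big(1-\frac{\mu_c}{L_s}\Big).
\end{equation}
Here $x^\dagger$ is the true image, $\mu_c$ is a restricted eigenvalue, $L_s$ is a smoothness constant, and $\kappa$ is $1$ for convex priors and $2$ otherwise. The term $\ve$ collects the denoising and sketching errors, and $\delta$ measures the noise.\footnote{We refer throughout to the arXiv text with the title given in the bibliography, whose appendix calls this result Theorem~3.1. We have not compared it with the journal version. Its second theorem, a local lower bound, is not treated here.}

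Our aim is a simple proof of this guarantee. Inequality \eqref{printed} is false as it stands, so what we prove is a corrected statement of the same generality.

\subsection{Contributions of this work}

\begin{itemize}
\item \textbf{An elementary proof of the upper bound}

The original argument imports three facts about projections from \citet{oymak} and an expected-smoothness inequality from \citet{gower}, and then expands the second moment of a stochastic gradient step. Our proof of Theorem~\ref{upper} (Section~\ref{proofupper}) needs none of these. It bounds a single inner product and averages over the minibatch.

\item \textbf{The sharp contraction factor}

The proof gives the factor $\kappa\sqrt{(1-\mu_b/L_s)(1-\mu_c/L_s)}$, where $\mu_b\ge0$ is the restricted eigenvalue of the worst minibatch. It equals $\alpha_0$ when $\mu_b=\mu_c$. Theorem~\ref{lower} shows that it cannot be lowered.

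\item \textbf{Three necessary corrections}

Besides the change of rate, the bound needs a remainder for iterates that leave the descent cone, and the sketching error must be measured with the norm of the unsketched operator. Section~\ref{examples} gives a counterexample for each point.
\end{itemize}

\section{Background}

\subsection{Doubly-Sketched PnP}

We observe $b=Ax^\dagger+w$, with $A\in\R^{n\times d}$ and noise $w\in\R^n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal B^d$ for the closed unit ball. Let $M_1,\dots,M_m\in\R^{q\times n}$ be subsampling matrices which use all measurements equally often, for example the blocks of a partition. With $A_i:=M_iA$, this gives
\begin{equation}\label{unbiased}
\frac1m\sum_{i=1}^m\frac1q\|A_iv\|^2=\frac1n\|Av\|^2\qquad\text{for all }v\in\R^d.
\end{equation}
A stage of PnP-MS2G uses a downsampler $\Sk$, an upsampler $\Up$, a coarse forward operator $A_s$ and a denoiser $\Pm$. The iteration analyzed by \citet{source} is, with $i=i_t$,
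\begin{equation}\label{iteration}
y_t=M_iA_s\Sk(x_t)-M_ib,\qquad
g_t=\Up\big((M_iA_s)^Ty_t\big),\qquad
x_{t+1}=\Pm(x_t-\eta g_t).
\end{equation}
The indices $i_0,i_1,\dots$ are uniform on $[m]$, independent of each other and of $(x_0,w)$. The pair $(x_0,w)$ may be random, so the results apply to every stage.

\subsection{Earlier Recovery Analyses}\label{earlier}

The constant $\kappa$ and the cone-restricted noise term come from the analysis of projected gradient descent by \citet{oymak}. For full gradients and exact projections, the rate $\alpha_0$ appears in \citet[Theorem~3.1 and Proposition~3.2]{tirer}, who bound the bilinear form of $I-\eta A^TA$ on the cone by the restricted eigenvalue. The closest stochastic result is \citet[Theorem~4.7 of the arXiv version]{practicality}. It treats noiseless minibatch descent with exact convex projections, and its rate $(1-\mu_c/L_e)^{1/2}$, where $L_e$ is an expected-smoothness constant, already has a square root. \citet{golbabaee} allow inexact gradients and projections in the deterministic setting.

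Our ingredients are classical. Comparing the projected point with the true signal and expanding the square is standard for hard thresholding; see \citet{foucart} and, for stochastic gradients, \citet{nguyen}. The averaging step is the one used for the randomized Kaczmarz method \citep{strohmer}. What we add is to treat the two arguments of the bilinear form differently. The new error depends on the current minibatch and is bounded in the worst case. The old error does not, and is averaged. To our knowledge the resulting rate is new.

One could also start from $\|P_\M(x)-x^\dagger\|\le\kappa\|x-x^\dagger\|$, the restricted Lipschitz property of the projection onto the prior set $\M$ \citep{traonmilin}. Applied directly, it loses the restriction of $\delta$ to the descent cone, so it gives a weaker theorem.

\section{Theoretical Analysis}

\subsection{General Assumptions}

We use the assumptions of \citet{source}, omitting their constant $L_c$, which plays no role in the upper bound.

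\begin{myh}\textbf{(Approximate projection)}
For every $x\in\R^d$ we have $\|\Pm(x)-P_\M(x)\|\le\ve_0$, where $P_\M(x)$ is a point of $\M$ nearest to $x$.
\end{myh}

\begin{myh}\textbf{(Interpolation)}
The set $\M\subset\R^d$ is closed and contains $x^\dagger$.
\end{myh}

\begin{myh}\textbf{(Restricted eigenvalue condition)}
Let $\Cn:=\{a(x-x^\dagger):a\ge0,\ x\in\M\}$. There is a largest constant $\mu_c>0$ such that
\[
\Cn\subset\K:=\Big\{v\in\R^d:\ \tfrac1n\|Av\|^2\ge\mu_c\|v\|^2\Big\}.
\]
\end{myh}

Put $L_s:=\max_i\|A_i\|^2/q$. Let $\kappa=1$ if $\M$ is convex and $\kappa=2$ otherwise. Let $\ve_1,\ve_2$ bound the sketching errors along the iteration:
\begin{equation}\label{sketch}
\|A_i\|\,\|M_iA_s\Sk(x_t)-A_ix_t\|\le\ve_1,\qquad \|g_t-A_i^Ty_t\|\le\ve_2\qquad(i=i_t).
\end{equation}
The original definition of $\ve_1$ has the prefactor $\|M_iA_s\|$ in place of $\|A_i\|$; see Example~\ref{exsketch}. (It also writes $\mathcal D$ for the downsampler.) As in the original theorem, set
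\[
\ve:=\ve_0+\kappa\eta(\ve_1+\ve_2),\qquad
\delta:=2\eta\,\E W,\qquad
W:=\sup_{v\in\Cn\cap\mathcal B^d,\ i\in[m]}v^TA_i^TM_iw .
\]

Finally, let $\mu_b\ge0$ be the largest constant with $\frac1q\|A_iv\|^2\ge\mu_b\|v\|^2$ for all $v\in\Cn$ and all $i$. This adds no assumption, since $\mu_b=0$ is allowed. By \eqref{unbiased} we have $\mu_b\le\mu_c\le L_s$, so the numbers
\[
\beta:=\sqrt{1-\mu_b/L_s},\qquad \gamma:=\sqrt{1-\mu_c/L_s}
\]
satisfy $0\le\gamma\le\beta\le1$. The printed rate is $\alpha_0=\kappa\gamma^2$.

\subsection{Estimation error bounds of PnP-MS2G}

Write $h_t:=x_t-x^\dagger$. The quotient $\frac{1-\alpha^N}{1-\alpha}$ always stands for $1+\alpha+\dots+\alpha^{N-1}$.

\begin{theorem}[Upper bound]\label{upper}
Assume \textbf{A.1--3}, and let $\eta=\frac1{qL_s}$ and $\alpha=\kappa\beta\gamma$. For every initial point and every $N\ge1$, the iteration \eqref{iteration} satisfies
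\begin{equation}\label{main}
\E\|x_N-x^\dagger\|\le\alpha^N\,\E\|x_0-x^\dagger\|+\frac{1-\alpha^N}{1-\alpha}(\ve+\delta)+R_N,
\end{equation}
where $R_N:=\kappa\beta\sum_{t=0}^{N-1}\alpha^{N-1-t}\,\E\dist(h_t,\K)$.
\end{theorem}

The original proof applies the restricted eigenvalue inequality to every $h_t$, which amounts to assuming $h_t\in\K$. Whenever that step is valid, $R_N=0$. The remainder can be removed in any of the following ways.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{upper}:
\begin{enumerate}
\item[(a)] If $x_0$ and the outputs of the denoiser lie in $\M$, then $R_N=0$. If also $\mu_b=\mu_c$, as is the case for a full batch, then \eqref{main} is the inequality \eqref{printed}.
\item[(b)] In all cases, $R_N\le\kappa\alpha^{N-1}\E\dist(x_0,\M)+\kappa\ve_0\frac{1-\alpha^{N-1}}{1-\alpha}$. In particular, if $\dist(x_0,\M)\le\ve_0$, as in every stage after the first, then \eqref{main} holds without $R_N$ when $\ve$ is replaced by $\ve+\kappa\ve_0$.
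\item[(c)] In all cases, \eqref{main} holds without $R_N$ when $\alpha$ is replaced by $\kappa\beta$.
\end{enumerate}
\end{corollary}

If $\mu_b$ is unknown, one can use $\alpha\le\kappa\sqrt{1-\mu_c/L_s}$. For convex $\M$ this gives $\alpha^2\le\alpha_0$ and $\frac1{1-\alpha}\le\frac2{1-\alpha_0}$. The change of rate then costs at most a factor of two in the iteration count and in the limiting error. For non-convex $\M$ and $\mu_b=0$, the condition $\alpha<1$ reads $\mu_c/L_s>3/4$, where \eqref{printed} would give $\mu_c/L_s>1/2$.

We complement the upper bound with a worst-case lower bound. Call an instance \emph{exact} if it satisfies \textbf{A.1--3} with $\eta=\frac1{qL_s}$, $w=0$, $\ve=0$, $x_0\in\M$ and $\|x_0-x^\dagger\|=1$. For such an instance Theorem~\ref{upper} says that $\E\|h_N\|\le(\kappa\beta\gamma)^N$.

\begin{theorem}[Lower bound]\label{lower}
Fix $0<\gamma<\beta\le1$ with $\gamma^2/\beta^2$ rational, and consider exact instances with these values of $\beta$ and $\gamma$.
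\begin{enumerate}
\item[(a)] For every $N\ge1$, the supremum of $\E\|h_N\|$ over those with convex $\M$ is $(\beta\gamma)^N$.
\item[(b)] If $2\beta\gamma\le1$, the supremum of $\E\|h_1\|$ over those with non-convex $\M$ is $2\beta\gamma$.
\end{enumerate}
\end{theorem}

Since $\beta\gamma>\gamma^2$, part (a) also shows that no constant prefactor can repair \eqref{printed}. All proofs are in the appendix.

\section{Counterexamples to the Printed Statement}\label{examples}

In these examples $x^\dagger=0$, $w=0$ and $\M$ is convex. The first two use $A_s=A$ and $\Sk=\Up=I$, so $\ve_1=\ve_2=0$ under either definition.\footnote{To make the sketch reduce the dimension strictly, append a coordinate which $A$ ignores and which vanishes on $\M$. Let $\Sk$ delete it and let $\Up$ restore it as zero. No constant changes.}

\begin{example}[The rate]
Let $A=I_2$, with its two rows as minibatches, and let $\M=\R^2$, $\ve_0=0$ and $x_0=(1,1)$. Then $L_s=\eta=1$, $\mu_c=\frac12$ and $\mu_b=0$. One step sets one coordinate to zero, so $\|x_1\|=1$. Inequality \eqref{printed} claims $\E\|x_1\|\le\sqrt2/2$, while \eqref{main} holds with equality. The discrepancy arises because the original proof drops a square root at the end of its one-step estimate.
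\end{example}

\begin{example}[The remainder]
Let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$, and let $\M=e_0^\perp$. Let $T_i$ be the orthogonal projection onto the line through $e_0+e_i$, and form $A$ by stacking the blocks $A_i=I-T_i$, $i\in[m]$. Then $\eta=1$ and the gradient step is $x\mapsto T_ix$. For $v\in\M$ we have $v^TT_iv=v_i^2/2$, so $\gamma^2=\frac1{2m}$. Take $m=50$, so that $\alpha_0\le\alpha\le\gamma=0.1$.
\begin{itemize}
\item If $\Pm=P_\M$ and $x_0=e_0$, then $x_1=\frac12e_{i_0}$. Hence $\|x_1\|>\gamma\|x_0\|$.
\item If $\Pm=P_\M+e_0$ and $x_0=0$, then $\ve=1$, $x_1=e_0$ and $x_2=e_0+\frac12e_{i_1}$. Hence $\|x_2\|=\sqrt5/2>1.1=(1+\gamma)\ve$.
\end{itemize}
Thus an infeasible start and an infeasible denoiser each invalidate the bound without $R_N$, even with the larger rate $\sqrt{1-\mu_c/L_s}$.
\end{example}

\begin{example}[The sketching error]\label{exsketch}
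Let $A=I_2$ with a single batch, $\M=\R^2$, $\ve_0=0$ and $A_s=0$, and let $\Up$ be linear. Then $y_t=0$ and $g_t=0$, so $\ve_2=0$ and $x_1=x_0$. With the prefactor $\|M_iA_s\|$ we would also have $\ve_1=0$. Since $\beta=\gamma=0$, both \eqref{printed} and \eqref{main} would then force $x_1=0$ for every $x_0$. The original condition on $\ve_1$ does imply ours whenever $\|M_iA\|\le\|M_iA_s\|$ for all $i$.
\end{example}

\section{Conclusion}

Once corrected, the recovery guarantee for PnP-MS2G follows from a nearest-point inequality and Cauchy--Schwarz. The qualitative conclusion of \citet{source} stands: if the restricted eigenvalue is large enough, each stage converges linearly up to an error set by the noise, the denoiser and the sketch. The sharp contraction factor is $\kappa$ times the geometric mean of $1-\mu_b/L_s$ and $1-\mu_c/L_s$.

\section{Appendix}

\subsection{Proof of Theorem \ref{upper}}\label{proofupper}

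By the choice of $\eta$, the matrix $T_i:=I-\eta A_i^TA_i$ satisfies $0\preceq T_i\preceq I$. Hence
\[
|v|_i:=(v^TT_iv)^{1/2}=\big(\|v\|^2-\eta\|A_iv\|^2\big)^{1/2}
\]
is a seminorm with $|v|_i\le\|v\|$, and Cauchy--Schwarz gives $u^TT_iv\le|u|_i|v|_i$. Write $\E_i$ for the average over $i\in[m]$. The definitions of $\mu_b$ and $\K$, together with \eqref{unbiased}, give
\begin{equation}\label{semi}
|v|_i\le\beta\|v\|\quad(v\in\Cn),\qquad
\E_i|v|_i\le\big(\E_i|v|_i^2\big)^{1/2}\le\gamma\|v\|\quad(v\in\K).
\end{equation}

\paragraph{The gradient step.}
Fix $t$ and put $i=i_t$. The error in the gradient is
\[
r:=g_t-A_i^T(A_ix_t-M_ib)=(g_t-A_i^Ty_t)+A_i^T\big(M_iA_s\Sk(x_t)-A_ix_t\big),
\]
so $\|r\|\le\ve_1+\ve_2$ by \eqref{sketch}. Since $b=Ax^\dagger+w$,
\[
z:=x_t-\eta g_t-x^\dagger=T_ih_t+\eta A_i^TM_iw-\eta r .
\]

\paragraph{The denoising step.}
Let $u:=P_\M(x^\dagger+z)-x^\dagger\in\Cn$. It is a point nearest to $z$ in the set $\M-x^\dagger$, which contains $0$. So $\|z-u\|^2\le\|z\|^2$, that is, $\|u\|^2\le2u^Tz$. If $\M$ is convex, then $s\mapsto\|z-su\|^2$ attains its minimum over $[0,1]$ at $s=1$, and its derivative there gives $\|u\|^2\le u^Tz$. In both cases, by Cauchy--Schwarz and the first part of \eqref{semi},
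\[
\|u\|^2\le\kappa\,u^Tz\le\kappa\|u\|\big(\beta|h_t|_i+\eta W+\eta(\ve_1+\ve_2)\big).
\]
By A.1 we have $\|h_{t+1}\|\le\|u\|+\ve_0$. Cancelling $\|u\|$ (the case $u=0$ is immediate, as $W\ge0$), we obtain
\begin{equation}\label{path}
\|h_{t+1}\|\le\kappa\beta|h_t|_{i}+\ve+2\eta W .
\end{equation}

\paragraph{Averaging.}
Let $c$ be a point of the closed set $\K$ nearest to $h_t$. Since $\K$ contains $\R c$, the point $c$ is the orthogonal projection of $h_t$ onto $\R c$, and so $\|c\|\le\|h_t\|$. The second part of \eqref{semi} gives
\[
\E_i|h_t|_i\le\E_i|c|_i+\|h_t-c\|\le\gamma\|h_t\|+\dist(h_t,\K).
\]
As $i_t$ is independent of $h_t$, taking expectations in \eqref{path} yields
\[
\E\|h_{t+1}\|\le\alpha\,\E\|h_t\|+\ve+\delta+\kappa\beta\,\E\dist(h_t,\K).
\]
Iterating over $t=0,\dots,N-1$ gives \eqref{main}. \qed

\subsection{Proof of Corollary \ref{cor}}

Since $\M-x^\dagger\subset\K$, we have $\dist(h_t,\K)\le\dist(x_t,\M)$. In case (a) the right side is zero, and $\mu_b=\mu_c$ gives $\alpha=\alpha_0$. In general it is at most $\ve_0$ for $t\ge1$, by A.1, which together with $\beta\le1$ gives (b). For (c), use $|h_t|_i\le\|h_t\|$ in \eqref{path}, iterate, and take expectations. \qed

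\subsection{Proof of Theorem \ref{lower}}

By Theorem~\ref{upper} and Corollary~\ref{cor}(a), the suprema are at most the stated values. We construct instances approaching them.

Put $p=\gamma^2/\beta^2\in(0,1)$ and choose $d$ such that $pd$ is an integer. For each $J\subset[d]$ of size $pd$, let $\Pi_J$ be the projection onto the coordinates in $J$. Form $A$ by stacking the minibatches $A_J=(I-\beta^2\Pi_J)^{1/2}$. Take $x^\dagger=0$, $w=0$, $\Pm=P_\M$, $A_s=A$, $\Sk=\Up=I$ and $x_0=d^{-1/2}(1,\dots,1)$.

Each block has norm $1$, so $\eta=1$ and $T_J=\beta^2\Pi_J$. The average of $\Pi_J$ is $pI$. For both choices of $\M$ below we have $\Cn=\R^d$. Therefore $1-\mu_b/L_s=\beta^2$ and $1-\mu_c/L_s=\beta^2p=\gamma^2$, as required.

(a) Let $\M=\R^d$. Then $\|x_N\|=\beta^{2N}\sqrt F$, where $F\in[0,1]$ is the fraction of coordinates lying in all $N$ sampled sets. A given coordinate lies in all of them with probability $p^N$. Two distinct coordinates both do so with probability $\big(p\,\frac{pd-1}{d-1}\big)^N\le p^{2N}$. Hence $\E F=p^N$ and $\operatorname{Var}F\le1/d$. As $d\to\infty$, the bounded variable $F$ tends to $p^N$ in probability, so $\E\|x_N\|\to\beta^{2N}p^{N/2}=(\beta\gamma)^N$.

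(b) Choose $\rho\in(\beta\gamma,2\beta\gamma)$ and let $\M=\{0\}\cup\{x:\|x\|\ge\rho\}$. This set is closed and non-convex, and it contains $x_0$ because $\rho<1$. For every $J$ we have $\|T_Jx_0\|=\beta\gamma\in(\rho/2,\rho)$, so the point of $\M$ nearest to $T_Jx_0$ has norm $\rho$. Thus $\|x_1\|=\rho$, and we let $\rho\uparrow2\beta\gamma$. \qed

\begin{thebibliography}{99}

\bibitem[Foucart(2011)]{foucart}
S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM Journal on Numerical Analysis}, 49(6), 2011.

\bibitem[Golbabaee and Davies(2018)]{golbabaee}
M.~Golbabaee and M.~E. Davies. Inexact gradient projection and fast data driven compressed sensing. \emph{IEEE Transactions on Information Theory}, 64(10), 2018. arXiv:1706.00092.

\bibitem[Gower et~al.(2019)]{gower}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin and P.~Richt\'arik. SGD: general analysis and improved rates. In \emph{International Conference on Machine Learning}, 2019.

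\bibitem[Nguyen et~al.(2017)]{nguyen}
N.~Nguyen, D.~Needell and T.~Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. \emph{IEEE Transactions on Information Theory}, 63(11), 2017. arXiv:1407.0088.

\bibitem[Oymak et~al.(2018)]{oymak}
S.~Oymak, B.~Recht and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Transactions on Information Theory}, 64(6), 2018. arXiv:1507.04793.

\bibitem[Strohmer and Vershynin(2009)]{strohmer}
T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15, 2009.

\bibitem[Tang et~al.(2020)]{practicality}
J.~Tang, K.~Egiazarian, M.~Golbabaee and M.~Davies. The practicality of stochastic optimization in imaging inverse problems. \emph{IEEE Transactions on Computational Imaging}, 6, 2020. arXiv:1910.10100.

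\bibitem[Tang et~al.(2022)]{source}
J.~Tang, G.~Xu, S.~Mukherjee and C.-B. Sch\"onlieb. Practical operator sketching framework for accelerating iterative data-driven solutions in inverse problems. arXiv:2208.14784, revised version; first posted in 2022.

\bibitem[Tirer and Giryes(2021)]{tirer}
T.~Tirer and R.~Giryes. On the convergence rate of projected gradient descent for a back-projection based objective. \emph{SIAM Journal on Imaging Sciences}, 14(4), 2021. arXiv:2005.00959.

\bibitem[Traonmilin et~al.(2024)]{traonmilin}
Y.~Traonmilin, J.-F. Aujol and A.~Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

\bibitem[Venkatakrishnan et~al.(2013)]{venkat}
S.~V. Venkatakrishnan, C.~A. Bouman and B.~Wohlberg. Plug-and-play priors for model based reconstruction. In \emph{IEEE Global Conference on Signal and Information Processing}, 2013.

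\end{thebibliography}

\end{document}
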